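# The Minimax Lenient Regret of High-dimensional Kernel Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernelized contextual bandit problem with $K$ arms, $d$-dimensional stochastic contexts, and a kernel $h(\langle x,x'\rangle/d)$. The criterion is the lenient regret, which charges a round only when the chosen arm is more than $\Delta$ below the best arm for that round's contexts. For contexts with independent, bounded, symmetric coordinates, we find its minimax order under every joint growth of $d$ and the horizon $T$, except at explicit thresholds. The order is $d^k\log T$, where $k$ is the least nonnegative integer with
$$B^2\sum_{j>k}a_jq^{2j}<4\Delta^2 .$$
Here $B$ bounds the RKHS norm, the $a_j$ are the Taylor coefficients of $h$, and $q$ is the large-deviation radius of the contexts at probability $1/T$. The jumps of $k$ occur when $d$ is proportional to $\log T$. Explore-then-commit follows a similar staircase, but with a shared context it needs four times the tolerance to reach the same exponent. With minimum-norm interpolation, its lenient regret can be $T^{1-o(1)}$.

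## 1. Introduction

This paper concerns the contextual bandit problem. In each round, a learner sees a feature vector for each of $K$ arms, chooses an arm, and observes its reward. Kernel models allow the rewards to depend nonlinearly on the features. Their classical guarantees are stated through the maximum information gain (Srinivas et al., 2010), and the usual bound for the Gaussian kernel is vacuous once $d$ is of order $\log T$.

Iwazaki, Komiyama and Imaizumi (2025) addressed this difficulty by scaling the kernel by $1/d$ and assuming independent context coordinates. They proposed explore-then-commit (EtC) with minimum-norm interpolation. For $d=T^\tau$ with $\tau\in(0,1)$, and covariances of small normalized trace, they gave a lenient regret bound of $O(d)$.

Their criterion applies the tolerance $\Delta$ to the *expected* gap of a round. A policy can therefore pay nothing while making large errors on a constant fraction of its users. The original lenient regret (Merlis and Mannor, 2021) applies the tolerance to each decision. We ask what this stronger requirement costs in the high-dimensional model: how many rounds must receive an arm that is more than $\Delta$ below the best?

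The answer depends on rare contexts. A reward function in this model is nearly constant on typical contexts, but it can vary by a constant amount on exponentially rare ones. A longer horizon exposes rarer contexts, on which higher Taylor degrees matter. Each further degree multiplies the cost by $d$.

Our contributions are as follows.

- The first is the minimax order $\Theta(d^k\log T)$, with the exact thresholds for $k$ (Theorem 4.4). The upper bound needs only finite noise variance. For $d=T^\tau$ the order is $\Theta(\log T)$. In our context model, this improves the earlier $O(d)$ bound under a stronger criterion and without a small-trace condition.

- The second is the corresponding result for the best EtC policy (Theorem 4.6). Commitment can cost an arbitrarily large power of $d$.

- The third concerns interpolation (Theorem 4.7). When $d=O(\log T)$, EtC with minimum-norm interpolation and polynomially many exploration rounds has lenient regret $T^{1-o(1)}$, even for constant reward functions.

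Section 2 states the problem and Section 3 the algorithms. Section 4 presents the estimation and regret bounds, Section 5 evaluates them for two kernels, and Section 6 concludes. Full proofs are in the appendices.

### 1.1 Related work

**Lenient regret:** Cai, Gomes and Scarlett (2021) extended lenient regret to kernel bandits in fixed dimension. For the Gaussian kernel, their upper and lower bounds contain the factors $(\log\frac1\Delta)^{2d}$ and $(\log\frac1\Delta)^{d/2}$. The closest high-dimensional result is that of Iwazaki et al. (2025), which has no accompanying lower bound. The recent general lower bound of Ma and Scarlett (2026) concerns ordinary regret.

**High-dimensional kernel regression:** With slightly more than $d^k$ samples, kernel regression fits the part of the target of degree at most $k$ (Ghorbani et al., 2021). Lu et al. (2024) found the exact minimax $L^2$ risk on the sphere. Our problem requires control of the error outside a set of probability $1/T$, which may be exponentially small.

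**High-dimensional nonlinear bandits:** Rajaraman et al. (2023) showed that a ridge bandit with link $x^p$, $p\ge2$, has a burn-in cost of $d^p$ up to logarithms. Our lower bounds also hide a ridge function. Here its degree is determined by the horizon, the tolerance and the kernel.

**Techniques:** Lemma A.1 is a version of the low-rank approximation of tensors (Fernandez de la Vega et al., 2005; Schrijver, 2012). Lemma A.3 follows the mean-field approach to nonlinear large deviations (Chatterjee and Dembo, 2016). We also use the low-degree algorithm of Linial, Mansour and Nisan (1993), a perceptron potential argument, and standard change-of-measure inequalities (Lattimore and Szepesvári, 2020).

## 2. Preliminary

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ and $w_S=\prod_{l\in S}w_l$, and let $\odot$ be the coordinatewise product. The constant $C$ may change between occurrences. It never depends on $d$, $T$ or the reward functions.

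MoM denotes the median of block means. For i.i.d. variables of variance at most $v_0$, take $\lceil8\log(1/\beta)\rceil$ blocks of size at least $4v_0/\epsilon^2$. By the Chebyshev and Hoeffding inequalities, MoM is then within $\epsilon$ of the mean with probability at least $1-\beta$.

### 2.2 Problem setup

Let $\mu$ be a symmetric law on $[-1,1]$ whose support contains $\pm1$, and let $v$ be its variance. Each round draws an independent vector $W(t)\sim P=\mu^{\otimes D}$, where $d\le D\le Kd$. The context of arm $i$ is $A_iW(t)$, where
$$(A_iw)_l=s_{il}\,w_{\pi_i(l)},\qquad s_{il}\in[0,1],\qquad \pi_i:[d]\to[D]\text{ injective}.$$
The arms may thus have a shared context, independent contexts, or some features in common. Their covariances are diagonal and may be singular. We may assume that the learner sees $W(t)$, since it can simulate any coordinates that the contexts do not reveal.

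The kernel on $[-1,1]^d$ is
$$\kappa(x,x')=h(\langle x,x'\rangle/d),\qquad h(t)=\sum_{j\ge0}a_jt^j,\qquad a_j\ge0,\qquad h(1)\le1,$$
and $\mathcal H$ is its RKHS. Put $h_k(t)=\sum_{j>k}a_jt^j$ and $\kappa_k(x,x')=h_k(\langle x,x'\rangle/d)$. Splitting the Taylor series of $f\in\mathcal H$ after degree $k$ gives an orthogonal decomposition $f=f^{\le k}+f^{>k}$. The second part lies in the RKHS of $\kappa_k$.

Arm $i$ has an unknown reward function $f_i\in\mathcal H$. We write $F_i=f_i\circ A_i$, and likewise $F_i^{\le k}$ and $F_i^{>k}$. The learner chooses $I(t)$ and observes $F_{I(t)}(W(t))+\xi(t)$. The gap and the lenient regret are
$$G(t)=\max_iF_i(W(t))-F_{I(t)}(W(t)),\qquad R_\Delta(T)=\mathbb E\sum_{t=1}^T(G(t)-\Delta)_+ .$$
A round is *bad* if $G(t)>\Delta$.

## 3. Explore-then-Commit and Explore-then-Probe

An *EtC policy* cycles through the arms for a deterministic number $T_0$ of rounds. Its later choices, which may be randomized, depend only on these data and the current contexts.

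Our EtC policy estimates $F_i^{\le k}$. From samples $(W_n,Y_n)_{n\le N}$ of arm $i$, define
$$\hat F_i(m)=\mathrm{MoM}\big(Y_n\,\omega_m(W_n)\big),\qquad \omega_m(w)=\sum_{S\subset[D],\,|S|\le k}v^{-|S|}m_Sw_S. \tag{1}$$

> **Algorithm 1: Low-degree EtC**
>
> **Require:** degree $k$, sample size $N$.
> 1. Pull each arm $N$ times.
> 2. In every later round, pull an arm maximizing $\hat F_i(W(t))$.

The second algorithm also experiments on rare contexts. We call a point $m\in[-1,1]^D$ a *profile* and measure its rarity by Cramér's rate function:
$$J(m)=\sum_lJ_\mu(m_l),\qquad J_\mu(y)=\sup_\lambda\{\lambda y-\log\mathbb Ee^{\lambda W_1}\},\qquad M(L)=\{m:J(m)\le L\}.$$
For $m\in(-1,1)^D$, let $Q_m$ be the exponential tilt of $P$ with mean $m$. The rule $\mathrm{Filter}(m,L)$ *selects* round $t$ with probability
$$\min\Big\{1,\;e^{-L}\frac{dQ_m}{dP}(W(t))\Big\}.$$

The algorithm keeps a set $\mathcal S$ of arms that have uniformly accurate estimates $\tilde F_j$, supplied by Theorem 4.3(b). Let $V=\max_{j\in\mathcal S}\tilde F_j$. The *default arm* is an arm of $\mathcal S$ attaining $V(W(t))$. Each arm outside $\mathcal S$ has a prediction $H_i=\hat F_i+g_i\circ A_i$, where $g_i$ is a correction of degree above $k$.

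> **Algorithm 2: Explore-then-Probe**
>
> **Require:** $k,\epsilon,\delta,\alpha$; levels $L_0<\dots<L_n=\log T$; sample sizes $N,N_1,N_2$.
> 1. Pull each arm $N$ times. Compute the grid version of $\hat F_i$ (Theorem 4.3(a)) and set $g_i=0$.
> 2. Let $i_0$ maximize $\hat F_i(0)$. Pull it $N_2$ times, compute $\tilde F_{i_0}$, and set $\mathcal S=\{i_0\}$.
> 3. For $s=1,\dots,n$, repeat the following while some $m\in M(L_s)$ and $i\notin\mathcal S$ satisfy $H_i(m)>V(m)-\Delta+11\epsilon$.
>    - Select rounds by $\mathrm{Filter}((1-\delta)m,\,L_{s-1}-\alpha d)$. Play the default arm in the other rounds.
>    - *Probe:* pull each arm $j$ in $N_1$ selected rounds, and let $y_j$ be the MoM of its rewards.
>    - *Learn:* if some $j\notin\mathcal S$ has $y_j\ge\max_ly_l-\Delta+4\epsilon$, pull it in $N_2$ more selected rounds, compute $\tilde F_j$, and add $j$ to $\mathcal S$.
>    - *Correct:* otherwise, set $g_i\leftarrow g_i-\epsilon\,\kappa_k(A_im,\cdot)$.
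> 4. Play the default arm in all remaining rounds.

Both algorithms stop at round $T$. Appendix B specifies their parameters.

## 4. Theoretical Analysis

We first define the quantities that determine the exponent. We then bound the estimation error and the regret.

### 4.1 Assumption and kernels

**Assumption 4.1.** The objects $K\ge2$, $\mu$, $h$, $B$, $\sigma>0$ and $\Delta$ are fixed, and $d,T\to\infty$ at arbitrary relative speeds. Moreover:

1. $\|f_i\|_{\mathcal H}\le B$ for every arm.
2. The noise is i.i.d., independent of the contexts, centered, and of variance at most $\sigma^2$.
3. $0<\Delta<B\sqrt{a_0}$.

The learner knows everything except the reward functions and the noise law. Let $R^*_\Delta$ be the minimax lenient regret over these unknowns, and let $R^{\rm EtC}_\Delta$ be the minimax value among EtC policies. Condition 3 puts a constant larger than $\Delta$ in the function class. Only the lower bounds use it.

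The model includes radial kernels on the cube $\{\pm1\}^d$, where $\|x-x'\|^2/d=2-2\langle x,x'\rangle/d$. A completely monotone function of the squared distance gives $a_j\ge0$. This covers the Gaussian, Laplace, Matérn and rational quadratic kernels.

**Definition 4.2 (Tail heights).** Let $b_k(x)=B\sqrt{h_k(\|x\|_2^2/d)}$, and define
$$q=\max_{m\in M(\log T)}\max_i\frac{\|A_im\|_2}{\sqrt d},\qquad \tau_k=B\sqrt{h_k(q^2)},$$
$$\bar\tau_k=\max_{m\in M(\log T)}\max_{i\ne j}\,\{b_k(A_im)+b_k(A_jm)\}.$$

The reproducing property gives
$$|f^{>k}(x)|\le b_k(x)\quad\text{whenever }\|f\|_{\mathcal H}\le B. \tag{2}$$
Thus $\tau_k$ bounds the contribution of degrees above $k$ at profiles of rarity at most $\log T$. Always $\tau_k\le\bar\tau_k\le2\tau_k$, and $\bar\tau_k=2\tau_k$ for a shared context. Hoeffding's lemma gives $J_\mu(y)\ge y^2/2$, so
$$\|m\|_2^2\le2J(m),\qquad q^2\le2(\log T)/d. \tag{3}$$

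### 4.2 Estimation error analysis

**Theorem 4.3 (Estimation error).** Fix an integer $k\ge0$, constants $\epsilon,c>0$, and $\delta\in(0,1)$. For large $d$, the following hold for every arm $i$ and every $\beta\in(0,1/2]$.

(a) If $N\ge Cd^k\log(1/\beta)$, then for each fixed profile $m$,
$$\mathbb P\big(|\hat F_i(m)-F_i^{\le k}(m)|>\epsilon\big)\le\beta.$$
If $N\ge Cd^k(d+\log(1/\beta))$, a grid version of (1) satisfies $\|\hat F_i-F_i^{\le k}\|_\infty\le\epsilon$ with probability at least $1-\beta$.

(b) Let $\|m\|_\infty\le1-\delta$, and let the law $\nu$ satisfy
$$d\nu/dQ_m\le2,\qquad \chi^2(\nu\|Q_m)\le e^{-cd}. \tag{4}$$
From $\lceil e^{cd}\log(1/\beta)\rceil$ independent pulls of arm $i$ with $W\sim\nu$, one can construct $\tilde F_i$ such that $\|\tilde F_i-F_i\|_\infty\le\epsilon$ with probability at least $1-\beta$.

The suprema are over $[-1,1]^D$. By part (b), one tilted law on which an arm is nearly optimal suffices to learn that arm everywhere. The sample size is large, but lenient regret charges almost none of these pulls.

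### 4.3 Minimax lenient regret

**Theorem 4.4 (Minimax lenient regret).** Under Assumption 4.1, $R^*_\Delta=\Omega(\log T)$. For each fixed integer $k\ge0$:

(a) If $\limsup\tau_k<2\Delta$, then $R^*_\Delta=O(d^k\log T)$.

(b) If $\liminf\tau_k>2\Delta$, then $R^*_\Delta=\Omega(d^{k+1}\log T)$.

In particular, suppose that $q\to q_*$ and that $B^2h_j(q_*^2)\ne4\Delta^2$ for every $j$. Then
$$R^*_\Delta=\Theta(d^{k_*}\log T),\qquad k_*=\min\Big\{k\ge0:\;B^2\sum_{j>k}a_jq_*^{2j}<4\Delta^2\Big\}.$$

*Proof sketch.* After $O(d^k\log T)$ rounds, the unknown part of each reward function has height about $\tau_k$ at most. An arm predicted to be about $\Delta$ below the default then cannot be $\Delta$ above it. At any other profile, Algorithm 2 probes. Either it finds an arm that can be learned almost for free, or it corrects a prediction. Each outcome occurs $O(1)$ times. For (b), we hide a ridge function of height above $2\Delta$ in an arm that otherwise has gap above $\Delta$. A pull of this arm gives only $O(d^{-k-1})$ information on average over the hidden direction. Appendices B.2 and B.3 give the proof.

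Our upper bounds control the expected number of bad rounds. Since $G(t)\le2B$, that number has the same minimax order.

**Remark 4.5 (The averaged criterion).** Iwazaki et al. (2025) use $\sum_t(\mathbb EG(t)-\Delta)_+$, which is at most $R_\Delta(T)$ by Jensen's inequality. In our model, a policy that ignores the contexts already makes it $O(1)$. Indeed, Lemma A.2 gives $\mathbb E|F_i(W)-F_i(0)|\to0$. Pulling each arm $N$ times and committing to the best sample mean therefore gives
$$\mathbb EG(t)\le2K\sqrt{(B^2+\sigma^2)/N}+o(1),$$
which is below $\Delta$ for a constant $N$.

### 4.4 Lenient regret under commitment

**Theorem 4.6 (Best EtC policy).** Under Assumption 4.1, for each fixed integer $k\ge0$:

(a) If $\limsup\bar\tau_k<\Delta$, Algorithm 1 attains $R_\Delta(T)=O(d^k\log T)$.

(b) If $\liminf\bar\tau_k>\Delta$, then $R^{\rm EtC}_\Delta=\Omega(d^{k+1}\log T)$.

With a shared context, the threshold for $\tau_k$ is $\Delta/2$ under commitment and $2\Delta$ without it. One factor of two arises because an adaptive policy keeps learning the arm it plays. The other arises because a rival arm is costly to test only when it is $\Delta$ worse, and costly to ignore only when it is $\Delta$ better.

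The estimator also matters. The algorithm of Iwazaki et al. (2025) commits greedily to the minimum-norm interpolators of the exploration data. We use the pseudoinverse if a Gram matrix is singular.

**Theorem 4.7 (Interpolation).** Suppose that Assumption 4.1 holds, $h$ is not a polynomial, $\liminf d^{-1}\sum_ls_{1l}^2>0$, and $d=O(\log T)$. There are constant reward functions such that, under $\mathcal N(0,\sigma^2)$ noise, EtC with minimum-norm interpolation and $1\le N\le d^{O(1)}$ samples per arm has $R_\Delta(T)=T^{1-o(1)}$.

In this regime, Algorithm 1 with a sufficiently large fixed $k$ has lenient regret polylogarithmic in $T$, because $\bar\tau_k\le2B\sqrt{h_k(1)}\to0$ as $k\to\infty$.

## 5. Numerical Illustration

Let all arms share a uniform context on $\{\pm1\}^d$. Then $J_\mu(y)=\sum_{n\ge1}y^{2n}/(2n(2n-1))$ is convex in $y^2$. By Jensen's inequality, a constant profile attains $q$, and
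$$J_\mu(q)=\min\{(\log T)/d,\ \log2\}.$$

**Gaussian kernel:** Take $\exp(-\|x-x'\|^2/2d)$, so that $h(t)=e^{t-1}$, with $B=1$ and $\Delta=0.05$. The table gives the value of $(\log T)/d$ at which each order begins. The entries are rounded solutions of $\tau_k=2\Delta$ and $\tau_k=\Delta/2$.

| Order | $d\log T$ | $d^2\log T$ | $d^3\log T$ | $d^4\log T$ | $d^5\log T$ |
|---|---|---|---|---|---|
| Minimax | 0.013 | 0.117 | 0.291 | 0.536 | never |
| Best EtC | 0.0008 | 0.029 | 0.111 | 0.239 | 0.417 |

**Laplace kernel:** Take $\exp(-\|x-x'\|/\sqrt d)$ and $T\ge2^d$, so that $q=1$. As $t\uparrow1$,
$$\sum_kh_k(1)t^k=\frac{1-h(t)}{1-t}\sim\sqrt{\frac2{1-t}}.$$
The Tauberian theorem for monotone coefficients gives $h_k(1)\sim\sqrt{2/(\pi k)}$. Hence $k_*\sim B^4/(8\pi\Delta^4)$ as $\Delta\to0$. The exponent of the best EtC policy is asymptotically $256$ times as large.

## 6. Conclusion

We determined the order of the lenient regret in a high-dimensional kernel contextual bandit model, both for unrestricted policies and for EtC. The exponent of $d$ is set by the Taylor tail of the kernel at the large-deviation radius of the contexts.

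Our results do not determine the order exactly at a threshold, and we do not track how the multiplicative constants depend on $\Delta$. The context model is narrower than that of Iwazaki et al. (2025), since it requires diagonal covariances, a common symmetric coordinate law, and dependence between arms only through shared features. Algorithm 2 is also not computationally efficient.

## Appendix A. Details of Theorem 4.3

### A.1 Structure of the function class

Every $f\in\mathcal H$ has an expansion
$$f(x)=\sum_j\sqrt{a_j}\,\langle\theta_j,(x/\sqrt d)^{\otimes j}\rangle,\qquad \sum_j\|\theta_j\|^2=\|f\|_{\mathcal H}^2,$$
with symmetric tensors $\theta_j$. The series converges uniformly on the closed complex unit polydisc, where $|f|\le\|f\|_{\mathcal H}$.

Let $\mathcal F=\{f\circ A_i:\|f\|_{\mathcal H}\le B,\ i\in[K]\}$. This class contains $F_i$, $F_i^{\le k}$ and $F_i^{>k}$.

**Lemma A.1.** For every $\epsilon>0$ there are $r$ and $\delta\in(0,1/2)$, independent of $d$, with the following property. Each $F\in\mathcal F$ has at most $r$ vectors $u_a$, with $\|u_a\|_2\le d^{-1/2}$ and $\|u_a\|_1\le1$, such that for $w,w'\in[-1,1]^D$,
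$$\max_a|\langle u_a,w-w'\rangle|\le\delta\quad\Longrightarrow\quad|F(w)-F(w')|\le\epsilon.$$

In particular, $\|w-w'\|_\infty\le\delta$ suffices. We call $\delta$ a *modulus for* $\epsilon$.

*Proof.* Let $F=f\circ A_i$, and choose $n\ge1$ with $2B\sqrt{h_n(1)}\le\epsilon/2$. Let $\theta_j[u]$ be the contraction of $\theta_j$ with $u$ in one index. Define a positive semidefinite matrix $\Gamma$ by $u^\top\Gamma u=\sum_{j=1}^n\|\theta_j[u]\|^2$. Its trace is at most $B^2$.

Put $z=A_iw/\sqrt d$, $z'=A_iw'/\sqrt d$ and $u=z-z'$. Since $\|z\|_2,\|z'\|_2\le1$, telescoping gives $|\langle\theta_j,z^{\otimes j}-z'^{\otimes j}\rangle|\le j\|\theta_j[u]\|$. By Cauchy–Schwarz and (2),
$$|F(w)-F(w')|\le n\sqrt{u^\top\Gamma u}+\epsilon/2.$$

Let $e_a$ be orthonormal eigenvectors for the eigenvalues of $\Gamma$ above $\delta^2$. There are at most $B^2/\delta^2$ of them. Set $u_a=A_i^\top e_a/\sqrt d$, which has the stated norms. The hypothesis says that $|\langle e_a,u\rangle|\le\delta$ for all $a$. Since $\|u\|_2\le2$, it implies $u^\top\Gamma u\le(B^2+4)\delta^2$. Any $\delta<1/2$ with $\delta\le\epsilon/(2n(B+2))$ works. ∎

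**Lemma A.2.** For every $\epsilon>0$ there is $c>0$ such that, for large $d$, every $F\in\mathcal F$ and every product law $Q$ on $[-1,1]^D$ with mean $m$ satisfy
$$Q(|F(W)-F(m)|>\epsilon)\le e^{-cd}.$$
Consequently $\mathbb E_Q|F(W)-F(m)|\to0$, uniformly in $F$ and $Q$.

*Proof.* Hoeffding's inequality gives $Q(|\langle u_a,W-m\rangle|>\delta)\le2e^{-\delta^2d/2}$. Apply Lemma A.1 and a union bound. ∎

**Lemma A.3.** Fix $\epsilon>0$, and take any $K$ functions in $\mathcal F$ and any $L\ge0$. With $P$-probability at least $1-Ce^{-L}$, there is $m\in M(L)$ such that $|F(W)-F(m)|\le\epsilon$ for all $K$ functions. The constant $C$ does not depend on $L$.

*Proof.* Lemma A.1 supplies at most $Kr$ linear forms with values in $[-1,1]$. Partition their joint range into at most $C$ boxes of side at most $\delta$. Call the preimages of the boxes *cells*. The cells of probability below $e^{-L}$ have total probability at most $Ce^{-L}$.

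For any other cell $E$, put $m=\mathbb E[W\mid E]$. The linear forms at $m$ lie in the closure of the same box, so $|F(w)-F(m)|\le\epsilon$ on $E$. Jensen's inequality gives $\mathbb Ee^{\langle\lambda,W\rangle}\ge P(E)e^{\langle\lambda,m\rangle}$ for every $\lambda\in\mathbb R^D$. Hence $J(m)\le\log(1/P(E))\le L$. ∎

We also need a standard stability property of analytic continuation.

**Lemma A.4.** Let $\mathcal D\subset\mathbb C$ be open and connected. Let it contain a nondegenerate real interval $\mathcal I$ and a compact set $\mathcal C$. For any $B',\epsilon>0$, there are a finite set $Z\subset\mathcal I$ and $\eta>0$ with the following property. If $\phi$ is holomorphic, $|\phi|\le B'$ on $\mathcal D$, and $|\phi|\le\eta$ on $Z$, then $|\phi|\le\epsilon$ on $\mathcal C$.

*Proof.* Otherwise, take counterexamples with $\eta\to0$ and with $Z$ increasing to a dense subset of $\mathcal I$. By Montel's theorem, a subsequence converges uniformly on compact sets. The limit vanishes on $\mathcal I$ but not everywhere on $\mathcal C$, which contradicts the identity theorem. ∎

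### A.2 Proof of Theorem 4.3(a)

Fix $m$, and define the polynomials in $z$
$$p_z(w)=\prod_l(1+zm_lw_l/v),\qquad \phi(z)=\mathbb E_P[F_i(W)p_z(W)].$$
For real $|z|\le v$, the function $p_z$ is the density with respect to $P$ of a product law with mean $zm$. By Lemma A.2, $\phi(z)-F_i(zm)\to0$ uniformly for such $z$.

We next bound $\phi$ at complex $z$. The elements $\psi_S=\mathbb E[W_S\,\kappa(A_iW,\cdot)]$ of $\mathcal H$ are mutually orthogonal. Indeed, with $W'$ an independent copy of $W$,
$$\langle\psi_S,\psi_{S'}\rangle=\mathbb E[W_SW'_{S'}\,\kappa(A_iW,A_iW')].$$
Flipping one coordinate of $S\triangle S'$ in both vectors preserves their law and negates the integrand. The Cauchy–Schwarz and Bessel inequalities now give, for complex $|z|\le v$,
$$|\phi(z)|^2\le B^2\sum_S(|z|/v)^{2|S|}m_S^2\|\psi_S\|^2=B^2\big\|\mathbb E[p_{|z|}(W)\kappa(A_iW,\cdot)]\big\|^2\le B^2.$$

Thus $\phi(z)-F_i(zm)$ is bounded by $2B$ on $|z|<v$. By Lemma A.4, it tends to zero uniformly on $|z|=v/2$. By Cauchy's formula, its Taylor coefficients of orders $0,\dots,k$ tend to zero. Summing these coefficients gives
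$$\mathbb E_P[F_i(W)\omega_m(W)]=F_i^{\le k}(m)+o(1),$$
uniformly in $m$ and $f_i$.

Orthogonality of the monomials $W_S$ gives $\mathbb E\omega_m^2\le\sum_{|S|\le k}v^{-|S|}=O(d^k)$. Hence $Y\omega_m(W)$ has second moment $O(d^k)$, and the MoM bound proves the pointwise claim.

For the uniform claim, take a grid of $e^{O(d)}$ points whose mesh is a modulus for $\epsilon/2$. Estimate to accuracy $\epsilon/2$ at all grid points, using a union bound. At any other point, use the value at a nearest grid point in the sup norm. ∎

### A.3 Proof of Theorem 4.3(b)

The derivative of $\lambda\mapsto\log\mathbb Ee^{\lambda W_1}$ is an increasing diffeomorphism from $\mathbb R$ onto $(-1,1)$. Therefore, when $\|m\|_\infty\le1-\delta$,
$$\log\frac{dQ_m}{dP}(w)=J(m)+\langle\lambda,w-m\rangle,\qquad\|\lambda\|_\infty\le C_\delta,\qquad J(m)\le C_\delta d, \tag{5}$$
and the coordinates of $Q_m$ have variances $v_l\ge v_\delta>0$.

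Let $\delta'\le\delta$ be a modulus for $\epsilon/2$. Choose a grid of $e^{O(d)}$ points in $[-1+\delta',1-\delta']^D$ that is $\delta'$-dense in $[-1,1]^D$ in the sup norm. It suffices to estimate $F_i$ within $\epsilon/2$ at every grid point $m'$. The function
$$\phi(z)=F_i(m+z(m'-m))$$
is holomorphic and bounded by $B$ on $\mathcal D=\{z:\operatorname{dist}(z,[0,1])<\delta'/2\}$.

Fix $z_0\in(0,v_\delta/4]$ with $4Kz_0^2/v_\delta\le c/2$. For $z\in[0,z_0]$, the function
$$p_z(w)=\prod_l\Big(1+z\,\frac{(m'_l-m_l)(w_l-m_l)}{v_l}\Big)$$
is the density with respect to $Q_m$ of a product law with mean $m+z(m'-m)$. It satisfies $\mathbb E_{Q_m}p_z^2\le(1+4z_0^2/v_\delta)^D\le e^{cd/2}$. By (4), Cauchy–Schwarz and Lemma A.2,
$$|\mathbb E_\nu[Yp_z]-\phi(z)|\le Be^{-cd/4}+o(1),\qquad \mathbb E_\nu[Y^2p_z^2]\le2(B^2+\sigma^2)e^{cd/2}.$$

Apply Lemma A.4 with $\mathcal I=[0,z_0]$, $\mathcal C=\{1\}$, bound $2B$ and accuracy $\epsilon/2$. The resulting $Z$ and $\eta$ do not depend on $d$. With probability at least $1-\beta$, MoM estimates $\phi(z)$ within $\eta/2$ for all $z\in Z$ and all grid points. This takes $O(e^{cd/2}(d+\log(1/\beta)))$ samples, which is at most $e^{cd}\log(1/\beta)$ for large $d$.

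For each grid point, consider the holomorphic functions bounded by $B$ on $\mathcal D$ that fit these estimates within $\eta/2$. Output the largest real part of their values at $1$, or zero if no function fits. On the event above, $\phi$ itself fits, so Lemma A.4 bounds the error by $\epsilon/2$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 4.6(a)

Choose $\epsilon>0$ such that eventually $\bar\tau_k\le\Delta-4\epsilon$. Take $N=\lceil Cd^k\log T\rceil$ and $\beta=1/T$.

Consider a round after exploration. Its vector $W$ is independent of the exploration data. By Theorem 4.3(a) and Lemma A.3, with probability $1-O(1/T)$ there is $m\in M(\log T)$ such that, for all $i$,
$$|\hat F_i(W)-F_i^{\le k}(W)|\le\epsilon,\qquad|F_i^{>k}(W)-F_i^{>k}(m)|\le\epsilon.$$
Then (2) gives $|\hat F_i(W)-F_i(W)|\le b_k(A_im)+2\epsilon$. If the chosen arm differs from a best arm, its gap is at most $\bar\tau_k+4\epsilon\le\Delta$. The expected number of bad rounds is therefore at most $KN+O(1)$. ∎

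### B.2 Proof of Theorem 4.4(a)

**Parameters.** Choose $\epsilon>0$ such that eventually $\tau_k\le2\Delta-17\epsilon$. This forces $\epsilon<\Delta/8$. Let $\delta$ be a modulus for $\epsilon$, and choose $\rho\in(0,1/2)$ with $B\sqrt{h_0(2\rho)}\le\epsilon$.

If $\log T\le\rho d$, then (3) gives $\bar\tau_0\le2\epsilon\le\Delta-4\epsilon$, and Section B.1 gives regret $O(\log T)$. Assume from now on that $\log T>\rho d$.

Put $\alpha=\delta^2\rho/2$ and $L_0=\rho d$. With $C_\delta$ from (5), define
$$L_s=\begin{cases}\min\{(1+\delta)L_{s-1},\log T\}&\text{if }L_{s-1}\le(C_\delta+2\alpha)d,\\ \log T&\text{otherwise.}\end{cases}$$
The levels reach $\log T$ after $n=O(1)$ steps. For $m\in M(L_s)$, write $m^\circ=(1-\delta)m$. Then
$$J(m^\circ)\le L_{s-1}-2\alpha d. \tag{6}$$
In the first case, convexity and $J(0)=0$ give $J(m^\circ)\le(1-\delta^2)L_{s-1}$. In the second case, (6) follows from (5).

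**The filter.** Put $L=L_{s-1}-\alpha d$ and $\varphi=\min\{1,e^L\,dP/dQ_{m^\circ}\}$. By (5), (6) and Hoeffding's inequality, $\bar\varphi=\mathbb E_{Q_{m^\circ}}\varphi\ge1-e^{-c'd}$ for some $c'>0$. A round is selected with probability $e^{-L}\bar\varphi\ge e^{-L}/2$. The selected vectors are i.i.d. with a law $\nu$ such that
$$d\nu/dQ_{m^\circ}=\varphi/\bar\varphi\le2,\qquad\chi^2(\nu\|Q_{m^\circ})\le1/\bar\varphi-1\le2e^{-c'd}.$$

Fix $c\in(0,\alpha]$ small enough for (4), and for Lemma A.2 at accuracy $\epsilon$. Set
$$N=\lceil Cd^k\log T\rceil,\qquad N_1=\lceil C\log T\rceil,\qquad N_2=\lceil e^{cd}\log T\rceil.$$
Call an estimate *successful* if it satisfies the applicable bound among
$$\|\hat F_i-F_i^{\le k}\|_\infty\le\epsilon,\qquad\|\tilde F_j-F_j\|_\infty\le\epsilon,\qquad|y_j-F_j(m^\circ)|\le\epsilon.$$

We analyze the algorithm on an infinite stream of rounds, and count only bad rounds up to $T$. Conditionally on the past, each estimate fails with probability at most $1/T$. For $\hat F_i$, this follows from Theorem 4.3(a) and $d<(\log T)/\rho$. For $\tilde F_j$, it follows from Theorem 4.3(b), with $\nu=Q_0=P$ in Step 2. For $y_j$, Lemma A.2 and $\nu\le2Q_{m^\circ}$ make the bias $o(1)$, and the MoM bound applies.

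The next three parts of the proof apply until the first failed estimate.

**The loop has $O(1)$ passes.** At most $K-1$ passes end in *Learn*. Consider a pass that ends in *Correct*. Every $j\notin\mathcal S$ has $y_j<\max_ly_l-\Delta+4\epsilon$, so the maximum is attained in $\mathcal S$. Also $|y_j-F_j(m)|\le2\epsilon$ for all $j$, because $\|m-m^\circ\|_\infty\le\delta$. Hence $\max_ly_l\le V(m)+3\epsilon$, and
$$F_i(m)\le y_i+2\epsilon<V(m)-\Delta+9\epsilon<H_i(m)-2\epsilon.$$
It follows that $(g_i-f_i^{>k})(A_im)>\epsilon$. Since $\|\kappa_k(A_im,\cdot)\|_{\mathcal H}\le1$, the update decreases $\|g_i-f_i^{>k}\|_{\mathcal H}^2$ by at least $2\epsilon^2-\epsilon^2=\epsilon^2$.

This squared norm starts at no more than $B^2$, so there are at most $KB^2/\epsilon^2$ corrections. The norm also stays at most $B$. By (2), at all times,
$$|H_i(m)-F_i(m)|\le\epsilon+\tau_k\qquad\text{for }m\in M(\log T),\ i\notin\mathcal S. \tag{7}$$

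**The default arm is rarely bad.** Say that $\mathcal S$ *covers level* $L$ if
$$\max_iF_i(m)\le\max_{j\in\mathcal S}F_j(m)+\Delta-4\epsilon\qquad\text{for all }m\in M(L).$$
This property persists when $\mathcal S$ grows. It implies that the default arm is bad with probability at most $Ce^{-L}$. Indeed, passing from $W$ to a profile by Lemma A.3 loses $2\epsilon$, and using $\tilde F_j$ in place of $F_j$ loses another $2\epsilon$.

On $M(L_0)$, (2) and (3) give $|F_i(m)-F_i(0)|\le\epsilon$. Since $F_i^{\le k}(0)=F_i(0)$, we also have $F_{i_0}(0)\ge\max_iF_i(0)-2\epsilon$. The gap of $i_0$ on $M(L_0)$ is thus at most $4\epsilon\le\Delta-4\epsilon$, so $\{i_0\}$ covers $L_0$.

When the loop for level $s$ ends, its stopping condition and (7) give, for $m\in M(L_s)$ and $i\notin\mathcal S$,
$$F_i(m)\le V(m)-\Delta+12\epsilon+\tau_k\le\max_{j\in\mathcal S}F_j(m)+\Delta-4\epsilon.$$
Hence $\mathcal S$ covers $L_{s-1}$ throughout stage $s$, and covers $\log T$ in Step 4.

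**Counting bad rounds.** The expected contributions are as follows.

- Step 1 contributes at most $KN$.
- The selected rounds of each probe contribute at most $KN_1$.
- In *Learn*, suppose that $|F_l(W)-F_l(m^\circ)|\le\epsilon$ for all $l$. Then arm $j$ has gap at most $\max_ly_l-y_j+4\epsilon\le\Delta$. The supposition fails with $\nu$-probability at most $2Ke^{-cd}$, so the selected rounds contribute $2Ke^{-cd}N_2=O(\log T)$. The same argument at the profile $0$ handles Step 2.
- In stage $s$, each selected round takes at most $2e^{L_{s-1}-\alpha d}$ rounds on average to arrive. The default rule is fixed during a pass. By Wald's identity, the unselected rounds of a pass contribute at most $2Ce^{-\alpha d}(KN_1+N_2)=O(\log T)$.
- Step 4 contributes at most $T\cdot Ce^{-\log T}=C$.

Only $O(1)$ estimates are made up to the first failure. A failure therefore has probability $O(1/T)$ and adds $O(1)$ bad rounds in expectation. The total is $O(d^k\log T)$. ∎

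### B.3 Proof of the lower bounds in Theorem 4.4

All lower bounds use $\mathcal N(0,\sigma^2)$ noise. A constant function of absolute value at most $B\sqrt{a_0}$ has norm at most $B$. We always take $\epsilon$ small enough that $\Delta+3\epsilon\le B\sqrt{a_0}$. For any laws $Q,Q'$ and event $E$, data processing gives
$$Q(E)\log\frac1{Q'(E)}\le\mathrm{KL}(Q\|Q')+\log2. \tag{8}$$

**Lemma B.1 (Hidden ridge functions).** Fix $k$ and $\epsilon$. There is $\gamma>0$ such that the following holds for large $d,T$ and every $m\in M(\log T)$. There are a set $E$ with $P(E)\ge T^{\gamma-1}$ and functions $U_i=u_i\circ A_i$, $i\in[K]$, with $\|u_i\|_{\mathcal H}\le B$, such that
$$U_i\ge b_k(A_im)-2\epsilon\ \text{ on }E,\qquad\mathbb E_\zeta\,U_i(\zeta\odot w)^2\le Cd^{-k-1}\ \text{ for all }w\in[-1,1]^D.$$
Here $\zeta$ is uniform on $\{\pm1\}^D$.

*Proof.* If $b_k(A_im)<\epsilon$, take $u_i=0$. Otherwise take
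$$u_i=B^2\kappa_k(A_im,\cdot)/b_k(A_im).$$
This function has norm $B$, and $U_i(m)=b_k(A_im)$. Since $|h_k(t)|\le|t|^{k+1}$ on $[-1,1]$,
$$|U_i(\zeta\odot w)|\le(B^2/\epsilon)\,\big|\langle A_im,A_i(\zeta\odot w)\rangle/d\big|^{k+1}.$$
The inner product is a sum of $d$ independent signs with coefficients in $[-1,1]$. Khintchine's inequality gives the moment bound.

Let $\delta$ be a modulus for $\epsilon$ and put $m^\circ=(1-\delta)m$. Let $E$ be the set on which $|U_i-U_i(m^\circ)|\le\epsilon$ for all $i$. The stated lower bound on $U_i$ holds there. Lemma A.2 gives $Q_{m^\circ}(E)\to1$, and $\mathrm{KL}(Q_{m^\circ}\|P)=J(m^\circ)\le(1-\delta)\log T$. By (8), we may take $\gamma=\delta/2$. ∎

**Lemma B.2 (Two instances).** Suppose that in instance 0 every pull of arm $i$ has gap at least $\Delta+\epsilon$. Suppose that in instance 1 every other arm has gap at least $\Delta+\epsilon$ whenever $W\in E$, where $n=TP(E)\ge16$. If a policy has lenient regret at most $R$ in both instances, then the laws $\mathbb P_0,\mathbb P_1$ of its history satisfy
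$$R\ge\frac{\epsilon n}{16}\exp\{-2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\}.$$

*Proof.* We may assume that $R\le\epsilon n/16$. Let $\mathcal E$ be the event that arm $i$ is pulled at most $n/4$ times and that $W(t)\in E$ in at least $n/2$ rounds. The Markov and Chebyshev inequalities give
$$\mathbb P_0(\mathcal E^c)\le\frac{4R}{\epsilon n}+\frac4n\le\frac12.$$
By (8), $\mathbb P_1(\mathcal E)\ge e^{-2\mathrm{KL}}/4$. On $\mathcal E$, instance 1 incurs a loss of at least $\epsilon n/4$. ∎

**The bound $\Omega(\log T)$.** Give arm 1 the constant mean $-(\Delta+\epsilon)$ in instance 0 and $\Delta+\epsilon$ in instance 1. Give the other arms mean zero. A policy with worst-case regret $R$ pulls arm 1 at most $R/\epsilon$ times on average in instance 0. The divergence is therefore at most $CR$. Lemma B.2 with $n=T$ gives $R\ge\epsilon Te^{-2CR}/16$, so $R=\Omega(\log T)$.

**Part (b).** Choose $\epsilon$ such that eventually $\tau_k\ge2\Delta+4\epsilon$. By (3), this forces $d=O(\log T)$. Take $m\in M(\log T)$ and $i$ with $b_k(A_im)=\tau_k$, and apply Lemma B.1.

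Give every arm other than $i$ the constant mean $\Delta+\epsilon$. In instance 0, let $F_i=0$. In instance $\zeta$, let $F_i(w)=U_i(\zeta\odot w)$. These instances are admissible because coordinate sign changes preserve the RKHS norm. The gap conditions of Lemma B.2 hold on the set $\zeta\odot E$, which has probability $P(E)$ by symmetry.

For a policy with worst-case regret $R$, the chain rule gives
$$\mathbb E_\zeta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\zeta)=\frac1{2\sigma^2}\,\mathbb E_0\sum_{t=1}^T\mathbf 1\{I(t)=i\}\,\mathbb E_\zeta U_i(\zeta\odot W(t))^2\le Cd^{-k-1}R.$$
Some $\zeta$ has divergence at most this bound. Lemma B.2 then yields
$$R\ge\frac{\epsilon}{16}\,T^\gamma\exp(-2Cd^{-k-1}R).$$
If $R\le(\gamma/4C)\,d^{k+1}\log T$, the right side is at least $\epsilon T^{\gamma/2}/16$. This is a contradiction for large $T$, since $d=O(\log T)$. ∎

### B.4 Proof of Theorem 4.6(b)

Choose $\epsilon$ such that eventually $\bar\tau_k\ge\Delta+5\epsilon$. Again $d=O(\log T)$. If arm 1 has constant mean $\Delta+\epsilon$ and the others have mean zero, exploration costs at least $\epsilon\lfloor T_0/2\rfloor$. It therefore remains to treat $T_0\le c\,d^{k+1}\log T$ for a small constant $c$. In this case $T_0\le T/2$ eventually.

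Take $m,i,j$ attaining $\bar\tau_k$, and apply Lemma B.1. Consider the two instances
$$(F_i,F_j)=(U_i,-U_j)\qquad\text{and}\qquad(F_i,F_j)=(-U_i,U_j).$$
In both, give every other arm the constant mean $-(\Delta+3\epsilon)$. On $E$ we have $U_i,U_j\ge-2\epsilon$ and $U_i+U_j\ge\Delta+\epsilon$. On this set, every arm other than $i$ costs at least $\epsilon$ in the first instance, and arm $i$ costs at least $\epsilon$ in the second.

By the symmetry of $P$, both $U_i$ and $U_j$ have second moment $O(d^{-k-1})$. The divergence between the two laws of the exploration data is thus at most $CT_0d^{-k-1}$. For small $c$, this is at most $(\gamma/2)\log T$.

The Bretagnolle–Huber inequality states that $Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$. Apply it to $A=\{I(t)\ne i\}$ for each $t>T_0$, conditionally on $W(t)\in E$. The two regrets sum to at least
$$\epsilon\cdot\frac T2\cdot T^{\gamma-1}\cdot\frac12T^{-\gamma/2}=\frac\epsilon4T^{\gamma/2},$$
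which eventually exceeds $2d^{k+1}\log T$. ∎

### B.5 Proof of Theorem 4.7

Let $f_1=0$ and $f_j\equiv\Delta+\epsilon$ for $j\ge2$. Let $x_a=A_1w_a$, $a\in[N]$, be the exploration contexts of arm 1, and put $\Gamma_{ab}=\langle x_a,x_b\rangle/d$. By Hoeffding's inequality, there is $c_0>0$ such that, with probability tending to one,
$$\Gamma_{aa}\ge c_0,\qquad|\Gamma_{ab}|\le d^{-1/4}\quad(a\ne b).$$
Condition on the exploration contexts of all arms, and assume that these bounds hold.

Since $h$ is not a polynomial, there is a fixed $n$ with $a_n>0$ and $Nd^{-n/4}\to0$. Entrywise powers of $\Gamma$ are positive semidefinite. By diagonal dominance, the Gram matrix of arm 1 satisfies
$$\mathbf K\succeq a_n\Gamma^{\circ n}\succeq(a_nc_0^n/2)\,\mathrm{Id}$$
for large $d$. Let $\chi$ be the minimum-norm interpolator of the labels $(1,0,\dots,0)$. Then $\chi(x_1)=1$, and $\|\chi\|_{\mathcal H}^2=(\mathbf K^{-1})_{11}\le B'^2$ for a constant $B'$. We apply the lemmas of Appendix A with this norm bound.

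The function $z\mapsto\chi(zx_1)$ is holomorphic and bounded by $B'$ on the unit disc. By Lemma A.1, it is at least $1/2$ at a fixed point $1-\delta$. Fix $z_0\in(0,1)$. Lemma A.4 gives $\eta>0$, independent of $d$, and some $z\in[0,z_0]$ with $|\chi(zx_1)|\ge\eta$.

Put $m=zw_1$, so that $J(m)\le KdJ_\mu(z_0)$. By Lemma A.2, the set $E=\{w:|\chi(A_1w)|\ge\eta/2\}$ has $Q_m(E)\ge1/2$ for large $d$. By (8),
$$P(E)\ge\tfrac14e^{-2KdJ_\mu(z_0)}.$$

At a fixed $w\in E$, the predictions of the arms are independent Gaussian variables. That of arm 1 is centered and has variance at least $\sigma^2\eta^2/4$. For $j\ge2$, the mean is a value of an orthogonal projection of $f_j$ in $\mathcal H$, and hence is at most $B$. Arm 1 is therefore chosen with probability at least
$$2^{1-K}\,\mathbb P\big(\mathcal N(0,1)>2B/(\sigma\eta)\big)>0.$$

Each such choice costs $\epsilon$. Consequently, for some $c(z_0)>0$,
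$$R_\Delta(T)\ge c(z_0)\,(T-KN)\,e^{-2KdJ_\mu(z_0)}.$$
Here $N=o(T)$ and $d=O(\log T)$, while $J_\mu(z_0)\to0$ as $z_0\to0$. Hence $\liminf\log R_\Delta(T)/\log T\ge1$. The bound $R_\Delta(T)\le2BT$ completes the proof. ∎
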